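# Marginal penalized spline smoothing when visits are separated by fixed lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal and multilevel functional data are often recorded on a schedule. The observation times of a subject then differ by fixed lags and have no joint density. The asymptotic theory of Chen, Wang, Paik and Choi (2013) for the penalized spline generalized estimating equation (GEE) assumes pairwise joint densities, and it restricts the number of knots relative to the smoothing parameter. For randomly sampled subjects with a fixed cluster size, we obtain pointwise bias bounds, the variance and asymptotic normality without this restriction, for designs that combine bounded pair densities with finitely many fixed lags. Under a piecewise continuity condition we evaluate the leading variance constant at all but countably many points, taking the knots equally spaced unless they are dense relative to the smoothing scale. The constant is determined by two matrices, possibly infinite, indexed by the times that can be reached through the lags. It can exceed the constant for a continuous design with the same marginals by an arbitrarily large factor. It can also depend on whether a lag is rational and on the parity of the number of knots. With the true covariance and suitable tuning, the estimator is asymptotically minimax at these points among affine estimators over a Sobolev ball. For normal errors it is within a factor 1.25 of the best of all estimators.

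**Key words:** Penalized spline; GEE; Equivalent kernel; Scheduled visits; Multilevel functional data; Minimax risk

## 1 Introduction

In many biomedical studies a subject enters at a random time and is then measured according to a protocol. Marginal regression estimates the population mean curve from such data, and a working covariance is used to gain efficiency. This paper determines how the protocol affects that gain.

The role of the working covariance in smoothing has been studied at length. Lin and Carroll (2000) found that the usual kernel GEE does not benefit from the true correlation. Wang (2003) constructed a kernel estimator that does. Welsh et al. (2002) showed that splines for clustered data are not local, and Lin et al. (2004) related smoothing splines to Wang's estimator. Zhu et al. (2008) derived the bias and variance of regression splines. When the observation times have a joint density, the variance constants in this literature involve only diagonal entries of the weight matrices. Chen and Jin (2005) and Chen, Fan and Jin (2008) do not require a joint density, and Shimizu (2024) allows growing clusters, but these papers concern local smoothers.

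For penalized splines with independent data, Claeskens et al. (2009) identified a small knots and a large knots scenario. Li and Ruppert (2008), Wang et al. (2011) and Schwarz and Krivobokova (2016) obtained equivalent kernels, and Xiao (2019) and Huang and Su (2021) gave general rates. Xiao (2020) obtained optimal rates for the mean of functional data, with weights that do not use the within-subject correlation.

The closest earlier result is Theorem 1 of Chen, Wang, Paik and Choi (2013), hereafter CWPC. It gives matrix expressions and rates for the bias and variance of the penalized spline GEE estimator. It assumes that each pair of observation times has a positive continuous limiting density. Both of its scenarios are stated for bounded $K_q=\lambda K^{2q}/n$, where $K$ is the number of knots, $\lambda$ the smoothing parameter, $q$ the penalty order and $n$ the number of subjects. The accompanying normal limit requires $K_q\to0$.

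We extend that theorem, for random designs, to fixed lags and unrestricted $K_q$, and we evaluate its leading constants. With fixed lags the weight function of the estimator at $x$ has peaks at other times linked to $x$ by the schedule. These peaks contribute to the leading variance, which is why the constants take a new form. Section 2 describes the model. Section 3 gives the asymptotic results. Section 4 treats the choice of working covariance and smoothing parameter. Section 5 works out two designs, and section 6 discusses the limits of the results. Proofs are in the appendix.

### 1.1 Motivating example: readings within treatment cycles

CWPC analyzed vital signs recorded every 10 minutes during repeated treatment cycles. On a grid common to all subjects, the mean is identified only at the grid points. Suppose instead that the monitor's clock has a random offset from the time of dosing. The whole curve is then identified, but two readings in a cycle still differ by a multiple of 10 minutes. Their joint distribution lies on a line, so a theorem that assumes pair densities does not apply. Section 5 gives the variance for this design. It also shows that the answer depends strongly on whether the offset is redrawn in each cycle.

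## 2 Marginal model and reduced rank smoothing

### 2.1 The penalized spline GEE

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^m\times\mathbb R^m$, with $m$ fixed. For multilevel data, all cycles of a subject are stacked in one vector. Write $X^{(s)}$ for the $s$th component of $X$ and $g(X)=[g(X^{(1)}),\dots,g(X^{(m)})]^T$. The model is
$$Y=f(X)+e,\qquad E(e\mid X)=0,\qquad \operatorname{cov}(e\mid X)=\Sigma(X).$$
Let $V(X)$ be a working covariance and $V_i=V(X_i)$. Let $\mathcal S$ be the space of splines of degree $p$ on $[0,1]$ with $K$ simple interior knots, and let $1\le q\le p$. The estimator $\hat f$ minimizes
$$\sum_{i=1}^n[Y_i-g(X_i)]^TV_i^{-1}[Y_i-g(X_i)]+\lambda\int_0^1[g^{(q)}]^2$$
over $g\in\mathcal S$, where $\lambda\ge0$. Define
$$\delta=\frac1{K+1},\qquad \alpha=\frac\lambda n,\qquad h=\max\{\delta,\alpha^{1/(2q)}\}.$$
Thus $h$ is the effective bandwidth. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or $\lambda$. We use the following conditions.

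**A1.** The eigenvalues of $\Sigma(X)$ and $V(X)$ lie in $[c,C]$, and $E(|e|^{2+\eta}\mid X)\le C$ for some $\eta\in(0,2]$.

**A2.** There is a finite set of lags $L=-L\subset(-1,1)$, containing $0$, such that for all $s,t$ and all Borel $E\subset[0,1]^2$,
$$\Pr\{(X^{(s)},X^{(t)})\in E\}\le C\Big[\operatorname{area}(E)+\sum_{d\in L}\operatorname{length}\{y:(y,y+d)\in E\}\Big].$$
The sum of the $m$ marginal densities is at least $c$ on $[0,1]$.

**A3.** The knot spacings lie in $[c\delta,C\delta]$, $h\to0$ and $nh/\log n\to\infty$.

Condition A2 covers designs with bounded pair densities, tied times, fixed schedules with random entry, and mixtures of these. Condition A3 puts no upper limit on $K$ when the penalty determines $h$. Under A1–A3, $\hat f$ is unique with probability tending to one.

### 2.2 Orbits and orbit matrices

Define the bilinear forms
$$G(u,v)=E[u(X)^TV^{-1}v(X)],\qquad U(u,v)=E[u(X)^TV^{-1}\Sigma V^{-1}v(X)].$$
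Write $V^{-1}=(v^{st})$ and extend functions by zero outside $[0,1]$. Separating the pairs with $X^{(t)}-X^{(s)}\in L$ from the others gives $G=G^0+G^1$, where
$$G^0(u,v)=\sum_{d\in L}\int a_d(y)u(y)v(y+d)\,dy,\qquad G^1(u,v)=\iint\zeta(y,y')u(y)v(y')\,dy\,dy'. \tag{1}$$
Here $a_d$ is defined by
$$\int_Ea_d(y)\,dy=\sum_{s,t}E\big[v^{st}I(X^{(s)}\in E,\ X^{(t)}-X^{(s)}=d)\big].$$
By A2, the functions $a_d$ and $\zeta$ exist and are bounded. In the same way $U=U^0+U^1$, with functions $w_d$ in place of $a_d$. The exact constants need one more condition.

**A4.** There is a finite set $F\supset\{0,1\}$ off which all $a_d$ and $w_d$, and the map $y\mapsto\zeta(y,\cdot)\in L^1[0,1]$, are continuous.

Let $\Lambda$ be the additive group generated by $L$. The *orbit* of $x$ is $O_x=(x+\Lambda)\cap[0,1]$. We call $x$ *regular* if $O_x\cap F=\emptyset$. All but countably many points are regular. For regular $x$, define matrices indexed by $z,z'\in O_x$ by
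$$A_{zz'}=a_{z'-z}(z),\qquad \Omega_{zz'}=w_{z'-z}(z),$$
with zero entries when $z'-z\notin L$. Lemma 1 shows that they are symmetric operators on $\ell^2(O_x)$ with spectra in $[c,C]$. If $V=\Sigma$, then $\Omega=A$. The representation of shifts by matrices on orbits is borrowed from the theory of functional differential equations (Antonevich and Lebedev 1994; Skubachevskii 1997).

With continuous pair densities and constant $V$ and $\Sigma$, as in CWPC, we may take $L=\{0\}$. Every interior point is then regular, and $A$ and $\Omega$ are scalars.

## 3 Asymptotic properties

Let $\mathcal X=(X_1,\dots,X_n)$. Let $f_\lambda$ minimize $G(f-g,f-g)+\alpha\int[g^{(q)}]^2$ over $\mathcal S$. Let $B(x)$ be a vector of basis functions of $\mathcal S$, and let $G$, $U$ and $D_q$ also denote the matrices of the two forms and of the penalty in this basis. Define
$$b_n(x)=f_\lambda(x)-f(x),\qquad \sigma_n^2(x)=\frac1nB^T(x)(G+\alpha D_q)^{-1}U(G+\alpha D_q)^{-1}B(x).$$
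For equally spaced knots, the usual approximation bias is
$$b_a(x)=-\frac{f^{(p+1)}(x)}{(p+1)!}\,\delta^{p+1}\,\mathsf B_{p+1}(x/\delta),$$
where $\mathsf B_{p+1}$ is the Bernoulli polynomial, extended from $[0,1]$ with period one.

For $\omega\in[-\pi,\pi]$, put $r_0=1$ and $r_j=[\omega/(\omega+2\pi j)]^{p+1}$ for integers $j\neq0$. Define
$$\beta(\omega,\theta)=\sum_{j}r_je^{2\pi ij\theta},\qquad \Phi(\omega,\theta)=\sum_jr_j^2e^{2\pi ij\theta},\qquad \Pi(\omega)=\sum_j(\omega+2\pi j)^{2q}r_j^2 .$$
Let $A^\omega_{zz'}=A_{zz'}\Phi(\omega,(z-z')/\delta)$, and define $\Omega^\omega$ in the same way. Finally, let $\gamma=\alpha/\delta^{2q}=K_q(1+1/K)^{2q}$.

**Theorem 1.** *Assume A1–A3, and let $f\in C^\nu[0,1]$ for an integer $\nu$ with $q\le\nu\le p+1$.*

1. *For every $x\in[0,1]$, with no restriction on $K_q$,*
$$E[\hat f(x)\mid\mathcal X]-f(x)=b_n(x)+o_p[(nh)^{-1/2}],\qquad \operatorname{var}[\hat f(x)\mid\mathcal X]=\sigma_n^2(x)[1+o_p(1)].$$
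*Uniformly in $x$,*
$$|b_n(x)|\le C\big(\delta^\nu\|f^{(\nu)}\|_\infty+\alpha h^{-q}\|f^{(q)}\|_\infty\big),\qquad \frac c{nh}\le\sigma_n^2(x)\le\frac C{nh}.$$

2. *Suppose also that A4 holds, $x$ is regular, $K_q=O(1)$ and the knots are equally spaced. Then $n\delta\,\sigma_n^2(x)=v_n(x)+o(1)$, where*
$$v_n(x)=\frac1{2\pi}\int_{-\pi}^{\pi}|\beta(\omega,x/\delta)|^2\Big[\{A^\omega+\gamma\Pi(\omega)I\}^{-1}\Omega^\omega\{A^\omega+\gamma\Pi(\omega)I\}^{-1}\Big]_{xx}d\omega. \tag{2}$$
*If $\nu=p+1$, then $b_n(x)=b_a(x)+o(\delta^{p+1}+\alpha\delta^{-q})$.*

3. *Suppose instead that A4 holds, $x$ is regular and $K_q\to\infty$. Then $b_n(x)=o(h^q)$ and $nh\,\sigma_n^2(x)\to v(x)$, where*
$$v(x)=\frac1{2\pi}\int_{-\infty}^{\infty}\Big[(A+\omega^{2q}I)^{-1}\Omega\,(A+\omega^{2q}I)^{-1}\Big]_{xx}d\omega. \tag{3}$$
*In particular, if $V=\Sigma$,*
$$v(x)=\mu c_q[A^{-\mu}]_{xx},\qquad \mu=1-\frac1{2q},\qquad c_q=\frac1{2q\sin[\pi/(2q)]}. \tag{4}$$

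**Remark 1.** By part 1, the conditional mean squared error is $O_p[(nh)^{-1}+\delta^{2\nu}+\alpha^2h^{-2q}]$. This gives both rates of CWPC for the wider class of designs.

- If $\nu=p+1$, $K\asymp n^{1/(2p+3)}$ and $\lambda=O(n^{(p+2-q)/(2p+3)})$, the rate is $n^{-(2p+2)/(2p+3)}$.
- If $\nu=q$, $\lambda\asymp n^{1/(2q+1)}$ and $K\ge cn^{1/(2q+1)}$, the rate is $n^{-2q/(2q+1)}$. This needs only $q$ derivatives, and $K$ may be arbitrarily large.

**Remark 2.** If $L=\{0\}$, then (3) equals $\mu c_q\Omega A^{-2+1/(2q)}$, which has the form known for smoothing splines (Lin et al. 2004). With nonzero lags this diagonal formula generally fails. For $V=\Sigma$, Jensen's inequality for the spectral measure of $A$ gives
$$[A^{-\mu}]_{xx}\ge(A_{xx})^{-\mu}.$$
Equality holds only if $A_{xz}=0$ for all $z\ne x$. In every other case the diagonal formula understates the variance.

**Remark 3.** In part 2, the term $b_a$ does not depend on the lags or on $V$. The variance, however, depends on the lags modulo the knot spacing. Take $V=\Sigma$ and $\lambda=0$, and put $\kappa(\theta)=(2\pi)^{-1}\int_{-\pi}^\pi|\beta(\omega,\theta)|^2/\Phi(\omega,0)\,d\omega$. We have
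$$A^\omega=\sum_jr_j^2\,T_jAT_j^*,\qquad T_j=\operatorname{diag}(e^{2\pi ijz/\delta})_{z\in O_x}. \tag{5}$$
Jensen's inequality and the operator convexity of the inverse then give
$$\kappa(x/\delta)/A_{xx}\le v_n(x)\le\kappa(x/\delta)[A^{-1}]_{xx}.$$
The upper bound is attained when every lag is a multiple of $\delta$. For a given position of $x$ between knots, aligning the knots with the schedule is therefore the worst choice.

The next result shows that inference does not require knowledge of the orbit. Let $B_i$ be the matrix with rows $B^T(X_i^{(s)})$, and let
$$\hat\sigma^2(x)=\sum_{i}\Big\{B^T(x)\Big(\sum_jB_j^TV_j^{-1}B_j+\lambda D_q\Big)^{-1}B_i^TV_i^{-1}[Y_i-\hat f(X_i)]\Big\}^2$$
be the sandwich estimator.

**Corollary 1.** *Under the assumptions of part 1 of Theorem 1,*
$$[\hat f(x)-f(x)-b_n(x)]/\sigma_n(x)\longrightarrow N(0,1)$$
*in distribution. If $nh^2\to\infty$, then $\hat\sigma(x)/\sigma_n(x)\to1$ in probability. If $nh^2\to\infty$, both conclusions also hold when $V=V(\cdot;\vartheta_0)$ is replaced by $V(\cdot;\hat\vartheta)$ in $\hat f$ and $\hat\sigma$. Here $\vartheta$ is finite dimensional, $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$, and $V^{-1}(X;\vartheta)$ is assumed differentiable at $\vartheta_0$, uniformly in $X$, with bounded derivative.*

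In the setting of part 3 with $\lambda\asymp n^{1/(2q+1)}$, the bias is $o[\sigma_n(x)]$. Sandwich intervals then have asymptotically correct coverage for each fixed $f\in C^q[0,1]$.

## 4 Selection of the working covariance and smoothing parameter

For large $K_q$, both the bias and the variance depend on $V$, so we compare estimators by maximum risk. This also shows that the loss in Remark 2 is not specific to splines.

Let $\mathcal W^q$ be the $L^2$ Sobolev space of order $q$ on $[0,1]$. Fix $M>0$ and the law of $(X,e)$. For an estimator $T$ of $f(x)$, define
$$\mathcal R(T)=\sup\big\{E[(T-f(x))^2\mid\mathcal X]:\ f\in\mathcal W^q,\ \|f^{(q)}\|_2\le M\big\}.$$

**Theorem 2.** *Assume A1, A2 and A4 with $V=\Sigma$, let $x$ be regular, and put*
$$\mathcal R_n=c_qM^{1/q}n^{-\mu}[A^{-\mu}]_{xx}.$$

1. *If $\lambda=M^{-2}$, $Kn^{-1/(2q)}\to\infty$ and the knot spacings are as in A3, then $\mathcal R[\hat f(x)]=\mathcal R_n[1+o_p(1)]$.*
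2. *The infimum of $\mathcal R(T)$ over estimators that are affine in the responses, with coefficients depending on $\mathcal X$, is $\mathcal R_n[1+o_p(1)]$.*
3. *If $e$ is normal given $X$, the infimum over all estimators is at least $0.8\,\mathcal R_n[1+o_p(1)]$.*

The class in part 2 contains the linear spline and kernel estimators with any prespecified working covariance and tuning. The finite-sample affine minimaxity of smoothing splines is known (Li 1982; Donoho 1994), and we use Donoho's argument by a hardest one-dimensional subfamily. The contribution of Theorem 2 is the value of the risk under fixed lags, together with its attainment at reduced rank.

## 5 Examples

In both examples $V=\Sigma$. All comparisons concern the asymptotic constants, so that $n\to\infty$ first.

### Scenario I: Single-level data

Let $X^{(1)}$ be uniform on $[0,1)$ and $X^{(2)}=X^{(1)}+\theta \pmod 1$, with $0<\theta<1$. The covariate might be the time of day. Let the two errors have variance $\sigma^2$ and correlation $\rho$. The design conditions hold with $L=\{0,\pm\theta,\pm(1-\theta)\}$, and $x$ is regular when $x\notin\mathbb Z+\theta\mathbb Z$.

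If $P$ denotes rotation by $\theta$ on the orbit, then
$$A=a\big[I-\rho(P+P^{-1})/2\big],\qquad a=\frac2{\sigma^2(1-\rho^2)}.$$
Diagonalizing $P$ in (4) gives
$$\frac{v(x)}{\mu c_qa^{-\mu}}=\begin{cases}\dfrac1l\displaystyle\sum_{j=1}^{l}[1-\rho\cos(2\pi j/l)]^{-\mu},&\theta\text{ rational with lowest denominator }l,\\[3mm]\dfrac1{2\pi}\displaystyle\int_{-\pi}^{\pi}(1-\rho\cos u)^{-\mu}du,&\theta\text{ irrational}.\end{cases}$$
For two independent uniform visits the ratio is one.

Let $q\ge2$ and $\rho\uparrow1$. Then $v(x)$ has order $1$ for a rational lag, order $(1-\rho)^{1/2}$ for an irrational lag, and order $(1-\rho)^{\mu}$ for independent visits. These designs have the same marginal densities and the same $\Sigma$. By Theorem 2, their minimax constants under normal errors are separated by the same orders.

Next take $\theta=1/2$, $\lambda=0$ and equally spaced knots. Then (2) becomes
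$$v_n(x)=\frac{\sigma^2}{4\pi}\int_{-\pi}^{\pi}\frac{|\beta(\omega,x/\delta)|^2}{\Phi(\omega,0)}\,\frac{1-\rho^2}{1-\rho^2\varrho(\omega)^2}\,d\omega,\qquad \varrho(\omega)=\frac{\Phi(\omega,(K+1)/2)}{\Phi(\omega,0)}.$$
For odd $K$ we have $\varrho=1$ and $v_n(x)=\sigma^2\kappa(x/\delta)/2$. This is bounded away from zero and does not involve $\rho$. For even $K$ we have $|\varrho(\omega)|<1$ when $\omega\neq0$. By dominated convergence, $v_n(x)\to0$ as $|\rho|\to1$, uniformly in $x/\delta$. One additional knot can thus reduce the variance constant by an arbitrarily large factor.

### Scenario II: Multilevel functional data

Let each subject have $J\ge2$ cycles. In cycle $j$, readings are taken at $\xi_j+(k-1)/l$, $k=1,\dots,l$, where $\xi_j$ is uniform on $[0,1/l)$. Let
$$\Sigma=\mathbf 1\mathbf 1^T\otimes C_1+I_J\otimes C_2.$$
Here $C_1$ is the $l\times l$ subject-level covariance, and the positive definite $C_2$ combines the cycle-level covariance and the measurement error. A point $x\in((k-1)/l,k/l)$ is regular, and its orbit has $l$ points.

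If all cycles share one offset, then $A$ is $l$ times the sum of all $l\times l$ blocks of $\Sigma^{-1}$. Hence
$$A=l(C_1+C_2/J)^{-1},\qquad v(x)=\mu c_ql^{-\mu}\big[(C_1+C_2/J)^{\mu}\big]_{kk}.$$
When $(C_1)_{kk}>0$, this stays bounded away from zero however large $J$ is.

If the offsets are independent, only the diagonal blocks of $\Sigma^{-1}$ enter. Hence
$$A=l\big[(J-1)C_2^{-1}+(JC_1+C_2)^{-1}\big],\qquad v(x)=O(J^{-\mu}).$$
Redrawing the offset in each cycle therefore removes the floor that subject-level variation puts on the variance constant.

## 6 Discussion

For the designs considered here, fixed lags leave the rates of the penalized spline GEE unchanged but alter its efficiency. The continuous part of the pair distribution does not enter the leading variance, while the lags enter through the whole orbit. The sandwich estimator accounts for this automatically. Formulas based on diagonal weights do not.

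The results have several limits. The cluster size is fixed, the outcome follows the identity link, and the subjects are sampled at random, whereas CWPC describe the design through limits of empirical distributions. For unequally spaced knots with bounded $K_q$, we give the matrix form of the variance and the order of the bias, but no closed forms. Lags that hold only up to an error comparable with $h$ are not treated.

## Appendix: Proofs

### A.1 Preliminaries

For $E\subset[0,1]$ put
$$\|g\|_{h,E}^2=\sum_{j=0}^qh^{2j}\int_E[g^{(j)}]^2,\qquad |g|_{h,E}=\sum_{j=0}^qh^j\int_E|g^{(j)}|,$$
and omit $E$ when $E=[0,1]$. For $g\in\mathcal W^q$, $0<t\le1$ and $j\le q$, the scaled Sobolev inequalities state that
$$\|g\|_\infty^2\le C\big(t^{-1}\|g\|_2^2+t^{2q-1}\|g^{(q)}\|_2^2\big),\qquad t^j\|g^{(j)}\|_2\le C\big(\|g\|_2+t^q\|g^{(q)}\|_2\big). \tag{6}$$
In particular, $\|g\|_\infty\le Ch^{-1/2}\|g\|_h$.

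We use three standard facts about splines with knots as in A3 (Schumaker 2007, Chapters 4 and 6). In them, $a\in\{2,\infty\}$.

- For $g\in\mathcal S$, $\|g^{(q)}\|_a\le C\delta^{-q}\|g\|_a$.
- The coefficient in $g\in\mathcal S$ of a normalized B-spline $N_j$ is at most $C\delta^{-1}\int_{\operatorname{supp}N_j}|g|$ in absolute value.
- There is a linear projection $Q$ onto $\mathcal S$ such that, on each knot interval $I$, $Qg$ depends only on the values of $g$ on an interval $I^+\supset I$ of length at most $c_0\delta$. For $j\le p$ and $j\le r\le p+1$,
$$\|(g-Qg)^{(j)}\|_{L^a(I)}\le C\delta^{r-j}\|g^{(r)}\|_{L^a(I^+)}. \tag{7}$$

Taking $r=j$ in (7) gives $\|Qg\|_{h,I}\le C\|g\|_{h,I^+}$.

Define $H(u,v)=G(u,v)+\alpha\int u^{(q)}v^{(q)}$, and define $H^0$ in the same way from $G^0$. When $\alpha=h^{2q}$, Lemmas 1 and 3, the second half of Lemma 4, and (14) also hold for $\mathcal W^q$ in place of $\mathcal S$. The proofs are the same, with $Q$ the identity.

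**Lemma 1.** *The forms $G$, $G^0$, $U$ and $U^0$ are symmetric, and their values at $(g,g)$ lie between $c\|g\|_2^2$ and $C\|g\|_2^2$. On $\mathcal S$, $H(g,g)$ and $H^0(g,g)$ lie between $c\|g\|_h^2$ and $C\|g\|_h^2$. Under A4, for regular $x$, $A$ and $\Omega$ are symmetric with spectra in $[c,C]$.*

*Proof.* For $G$ and $U$, use A1 and A2. Since $\Lambda$ is countable, A2 gives $\Pr(X^{(t)}-X^{(s)}\in\Lambda\setminus L)=0$. Hence
$$G^0(u,v)=E\sum_{s,t}v^{st}I(X^{(t)}-X^{(s)}\in\Lambda)\,u(X^{(s)})v(X^{(t)}).$$
Because $\Lambda$ is a group, the indicator defines an equivalence relation on $\{1,\dots,m\}$. The matrix in this sum is therefore block diagonal, and its blocks are principal submatrices of $V^{-1}$. Its eigenvalues lie in $[c,C]$, which proves the claim for $G^0$. The same argument applies to $U^0$.

The claim for $H$ and $H^0$ follows from (6) when $h^{2q}=\alpha$, and from (6) and the inverse inequality when $h=\delta$.

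For a finitely supported vector $b$ on $O_x$, let $u_b=\varepsilon^{-1/2}\sum_zb_zI_{[z,z+\varepsilon]}$. As $\varepsilon\to0$, we have $\|u_b\|_2\to|b|$ and $G^0(u_b,u_{b'})\to b^TAb'$. This proves the claim for $A$, and likewise for $\Omega$. ∎

Let $\hat G$, $\hat U$ and $\hat H$ be the forms obtained by replacing expectations with averages over subjects.

**Lemma 2.** *Uniformly over $u,v\in\mathcal W^q$ with $\|u\|_h,\|v\|_h\le1$, both $(\hat G-G)(u,v)$ and $(\hat U-U)(u,v)$ are $o_p(1)$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and divide $[0,1]$ into $J=\lceil1/(\varepsilon h)\rceil$ equal cells. Let $E_i$ be the $m\times J$ matrix with entries $J^{1/2}I(X_i^{(s)}\in\text{cell }j)$. For a bounded symmetric matrix function $\Gamma$, the matrices $Z_i=E_i^T\Gamma(X_i)E_i$ satisfy $\|Z_i\|\le CJ$ and $\|EZ_i^2\|\le CJ$.

The matrix Bernstein inequality (Tropp 2012) applies to independent centered symmetric $J\times J$ matrices of norm at most $b$ whose second moments have a sum of norm at most $v$. It bounds the probability that their sum has norm at least $t$ by $2J\exp[-t^2/(2v+2bt/3)]$. By A3, it gives $\|n^{-1}\sum_iZ_i-EZ_1\|=o_p(1)$. This is the required convergence for step functions of bounded $L^2$ norm. The choice $\Gamma=I$ also shows that, with probability tending to one, each cell contains at most $Cn/J$ observation times.

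Let $\bar u$ be the step function of cell averages of $u$. On a cell, $|u-\bar u|^2\le J^{-1}\int_{\text{cell}}(u')^2$. So the empirical and population mean squares of $(u-\bar u)(X)$ are at most $CJ^{-2}\|u'\|_2^2\le C\varepsilon^2$. By the Cauchy–Schwarz inequality, the suprema in the lemma are at most $C\varepsilon+o_p(1)$, with $C$ free of $\varepsilon$. ∎

### A.2 Localization of the equivalent kernel

Define $k=k_x$ and $k^0$ in $\mathcal S$ by
$$H(k,g)=g(x)=H^0(k^0,g)\qquad\text{for all }g\in\mathcal S.$$
Then $\sigma_n^2(x)=U(k,k)/n$ and $f_\lambda(x)=G(f,k)$. By (6) and Lemma 1,
$$\|k\|_h^2+\|k^0\|_h^2\le C/h,\qquad k_x(x)=H(k,k)\le C/h. \tag{8}$$

For $\ell\in\Lambda$, let $|\ell|_L$ be the least number of elements of $L$ with sum $\ell$, where $|0|_L=0$. For real $y$, put
$$D(y)=\min_{\ell\in\Lambda}\big\{|\ell|_L+|y-x-\ell|/h\big\}.$$
Then $D(x)=0$, $D$ is Lipschitz with constant $1/h$, and $|D(y+d)-D(y)|\le1$ for $d\in L$. The set $\{D<R\}$ is covered by the intervals $(x+\ell-Rh,x+\ell+Rh)$ with $|\ell|_L<R$. Its length is therefore at most $2Rh(R+1)^{\#L}$. Let $F_\varepsilon$ be the open $\varepsilon$-neighborhood of $F$ in $[0,1]$.

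**Lemma 3.** *Uniformly in $x\in[0,1]$ and $R\ge0$,*
$$h\|k^0\|^2_{h,\{D\ge R\}}+|k^0|_{h,\{D\ge R\}}\le Ce^{-cR},\qquad \|k-k^0\|_h\le C,\qquad |k|_h\le C. \tag{9}$$
*Under A4, for regular $x$,*
$$\lim_{\varepsilon\to0}\limsup_n|k|_{h,F_\varepsilon}=0. \tag{10}$$

*Proof.* We adapt a cutoff argument from finite element analysis (see Målqvist and Peterseim 2014) to the distance $D$.

Mollify the indicator of $\{D\ge R\}$ at scale $h$. This gives a function $\chi$ with $\chi=0$ on $\{D<R-1\}$, $\chi=1$ on $\{D\ge R+1\}$ and $|\chi^{(j)}|\le Ch^{-j}$. Put $v=Q(\chi k^0)$ and $c_1=c_0+2$. Since $\delta\le h$, we have $v=0$ on $\{D\le R-c_1\}$ and $v=k^0$ on $\{D\ge R+c_1\}$.

For $R\ge c_1$ we have $H^0(k^0,v)=v(x)=0$. Thus
$$c\|v\|_h^2\le H^0(v,v)=H^0(v-k^0,v).$$
By (1), $H^0$ only pairs points whose values of $D$ differ by at most one. Only the set $\{|D-R|<c_1+1\}$ therefore contributes to the right side. The local stability of $Q$ and Leibniz's rule bound that side by $C\|k^0\|^2_{h,\{|D-R|<c_2\}}$, where $c_2=c_0+c_1+1$.

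Writing $\tau(R)=\|k^0\|^2_{h,\{D\ge R\}}$, we have shown that
$$\tau(R+c_2)\le C[\tau(R-c_2)-\tau(R+c_2)].$$
So $\tau(R+c_2)\le\frac C{1+C}\tau(R-c_2)$. Iterating and using (8) gives $\tau(R)\le Ch^{-1}e^{-cR}$.

The shell $\{R+j\le D<R+j+1\}$ has length at most $Ch(R+j+2)^{\#L+1}$. Applying the Cauchy–Schwarz inequality on each shell and summing over $j\ge0$ proves the first bound in (9).

Next, $k^1=k-k^0$ satisfies $H(k^1,g)=-G^1(k^0,g)$ for $g\in\mathcal S$. Since $\zeta$ is bounded, $\|k^1\|_h^2\le C\|k^0\|_1\|k^1\|_1$. Hence $\|k^1\|_h\le C$, and $|k|_h\le C$ follows.

Finally, let $x$ be regular and fix $R$. The finite set $\{x+\ell:|\ell|_L<R\}$ has positive distance from $F$. So $F_\varepsilon\subset\{D\ge R\}$ for small $\varepsilon$ and $h$. Then $|k|_{h,F_\varepsilon}\le Ce^{-cR}+C\varepsilon^{1/2}$, which gives (10). ∎

### A.3 The limit on the orbit

**Lemma 4.** *In the setting of part 2 of Theorem 1, $\delta U(k,k)-v_n(x)\to0$. In the setting of part 3, $hU(k,k)\to v(x)$ and $hk(x)\to c_q[A^{-\mu}]_{xx}$.*

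*Proof.* Put $t=\delta$ in the first case and $t=h$ in the second. Then $t\le h\le c_3t$ for a constant $c_3$. It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that $\alpha/t^{2q}\to\gamma_*$, where $\gamma_*=1$ in the second case. In the first case we may also assume that $z/\delta\to\theta_z$ modulo one for every $z\in O_x$.

*Step 1: compactness.* For $z\in O_x$, put $\varphi_{n,z}(u)=tk^0(z+tu)$. Fix $R$ and a finite set $Z\subset O_x$. For large $n$ the windows $(z-Rt,z+Rt)$, $z\in Z$, are disjoint and lie in $(0,1)$. By (8),
$$\sum_{z\in Z}\|\varphi_{n,z}\|^2_{\mathcal W^q(-R,R)}\le C,$$
with $C$ free of $Z$ and $R$. Along a diagonal subsequence, $\varphi_{n,z}\to\varphi_z$ weakly in $\mathcal W^q(-R,R)$ and uniformly on $[-R,R]$, for all $z$ and $R$. Moreover $\sum_z\|\varphi_z\|^2_{\mathcal W^q(\mathbb R)}\le C$.

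Let $N$ be the cardinal B-spline of degree $p$ supported on $[0,p+1]$. In the first case, let $\mathcal S_z$ be the space of functions $\sum_jb_jN(\cdot+\theta_z-j)$ with $b\in\ell^2$. The rescaled knots converge and the B-spline coefficients are bounded, so $\varphi_z\in\mathcal S_z$. In the second case, let $\mathcal S_z=\mathcal W^q(\mathbb R)$.

*Step 2: the limiting equation.* Fix $z$. In the first case, let $\psi=N(\cdot+\theta_z-j)$, and let $g_n$ be the corresponding B-spline of $\mathcal S$ near $z$. In the second case, let $\psi\in C_c^\infty(\mathbb R)$ and $g_n=Q[\psi((\cdot-z)/t)]$.

In both cases $g_n(z+t\,\cdot)\to\psi$ in $\mathcal W^q(\mathbb R)$, with supports in a fixed interval. In the first case this follows from the continuity of translation. In the second it follows from (7), because $\delta/h\to0$ and $q\le p$.

Substitute $y=z+tu$ in $H^0(g_n,k^0)=g_n(x)$. By A4, $a_d$ is continuous at $z$, and it vanishes near $z$ if $z+d\notin[0,1]$. Passing to the limit gives
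$$\sum_{z'}A_{zz'}\int\psi\varphi_{z'}+\gamma_*\int\psi^{(q)}\varphi_z^{(q)}=\psi(0)I(z=x). \tag{11}$$
The sum is finite. By linearity and density, (11) holds for all $\psi\in\mathcal S_z$, including complex ones.

*Step 3: convergence of the variance.* By (8), (9) and the boundedness of the kernel of $U^1$,
$$U(k,k)=U^0(k^0,k^0)+O(h^{-1/2}),\qquad k(x)=k^0(x)+O(h^{-1/2}).$$
Let $Z_R=\{z\in O_x:|z-x|_L<R\}$. Let $k_R$ equal $k^0$ within distance $c_3Rt$ of $Z_R$, and zero elsewhere. For large $n$ these windows cover $\{D<R\}\cap[0,1]$, so $t\|k^0-k_R\|_2^2\le Ce^{-cR}$. For fixed $R$,
$$tU^0(k_R,k_R)\longrightarrow\sum_{z,z'\in Z_R}\Omega_{zz'}\int_{-c_3R}^{c_3R}\varphi_z\varphi_{z'}.$$
The form $U^0$ is bounded on $L^2$ and $\Omega$ is bounded on $\ell^2$. Letting $R\to\infty$ therefore gives
$$tU(k,k)\to\sum_{z,z'}\Omega_{zz'}\int\varphi_z\varphi_{z'},\qquad tk(x)\to\varphi_x(0). \tag{12}$$

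*Step 4: solution of (11).* Let $\mathcal F\psi(\omega)=\int\psi(u)e^{-i\omega u}du$, and let $w(\omega)$ be the vector with entries $\overline{\mathcal F\varphi_z(\omega)}$. By Plancherel's theorem, $w(\omega)\in\ell^2(O_x)$ for almost every $\omega$. Let $\mathbf 1_x$ be the unit vector at $x$.

In the second case, (11) says that $(A+\omega^{2q}I)w(\omega)=\mathbf 1_x$. Substituting in (12) gives (3) and
$$\varphi_x(0)=\frac1{2\pi}\int[(A+\omega^{2q}I)^{-1}]_{xx}\,d\omega.$$
For $a>0$,
$$\frac1{2\pi}\int\frac{d\omega}{a+\omega^{2q}}=c_qa^{-\mu},\qquad \frac1{2\pi}\int\frac{a\,d\omega}{(a+\omega^{2q})^2}=\mu c_qa^{-\mu}.$$
The spectral theorem now gives the limit of $hk(x)$, and also (4).

In the first case, $\mathcal FN(\omega)=[(1-e^{-i\omega})/(i\omega)]^{p+1}$. So every $\psi\in\mathcal S_z$ satisfies
$$\mathcal F\psi(\omega+2\pi j)=\mathcal F\psi(\omega)\,r_je^{2\pi ij\theta_z},\qquad|\omega|\le\pi.$$
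Since $|\mathcal FN|\ge c$ on $[-\pi,\pi]$, the restriction of $\mathcal F\psi$ to this interval ranges over all of $L^2(-\pi,\pi)$. With the integrals on the right taken over $[-\pi,\pi]$,
$$\int\psi\varphi_{z'}=\frac1{2\pi}\int\mathcal F\psi\;w_{z'}\,\Phi(\omega,\theta_z-\theta_{z'})\,d\omega,$$
$$\int\psi^{(q)}\varphi_z^{(q)}=\frac1{2\pi}\int\mathcal F\psi\;w_z\,\Pi(\omega)\,d\omega,\qquad \psi(0)=\frac1{2\pi}\int\mathcal F\psi\;\beta(\omega,\theta_z)\,d\omega.$$
Let $A_*^\omega$ and $\Omega_*^\omega$ be $A^\omega$ and $\Omega^\omega$ with $z/\delta$ replaced by $\theta_z$. Then (11) reads
$$[A_*^\omega+\gamma_*\Pi(\omega)I]\,w(\omega)=\beta(\omega,\theta_x)\mathbf 1_x.$$
By the representation (5), these matrices are Hermitian with spectra in $[c,C]$. The first limit in (12) equals $(2\pi)^{-1}\int_{-\pi}^\pi w^*\Omega_*^\omega w\,d\omega$. This is (2) evaluated at $\gamma_*$ and the phases $\theta_z$.

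Only the finitely many phase differences $d/\delta$, $d\in L$, occur in $A^\omega$ and $\Omega^\omega$. Hence these matrices converge to $A_*^\omega$ and $\Omega_*^\omega$ in operator norm, uniformly in $\omega$. Also $\beta(\omega,x/\delta)\to\beta(\omega,\theta_x)$ uniformly. So $v_n(x)$ has the same limit as $\delta U(k,k)$. ∎

### A.4 Proof of Theorem 1

*Order of the variance.* The upper bound follows from (8). For the lower bound, apply $Q$ to a smooth bump of width $O(h)$ that equals one within $c_0h$ of $x$. This gives $g\in\mathcal S$ with $g(x)=1$ and $H(g,g)\le Ch$. Since $1=H(k,g)^2\le k(x)H(g,g)$, we get $k(x)\ge c/h$. Now (6) with $t=\varepsilon h$ and (8) give
$$ch^{-2}\le C(\varepsilon h)^{-1}\|k\|_2^2+C\varepsilon^{2q-1}h^{-2}.$$
A small fixed $\varepsilon$ yields $\|k\|_2^2\ge c/h$, and hence $\sigma_n^2(x)\ge c/(nh)$.

*Order of the bias.* For any $s\in\mathcal S$ we have $s(x)=H(s,k)$. Therefore
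$$b_n(x)=(s-f)(x)+G(f-s,k)-\alpha\int s^{(q)}k^{(q)}. \tag{13}$$
Take $s=Qf$. By (7), $\|s-f\|_\infty\le C\delta^\nu\|f^{(\nu)}\|_\infty$ and $\|s^{(q)}\|_\infty\le C\|f^{(q)}\|_\infty$. Also $|G(u,k)|\le C\|u\|_\infty\|k\|_1$. The bound on $b_n$ now follows from $|k|_h\le C$. In particular, $\|b_n\|_\infty=O(h^q)$.

*Conditional variance.* By Lemma 2, we may work on the event that $\hat H\ge H/2$ on $\mathcal S$. Define $\hat k\in\mathcal S$ by $\hat H(\hat k,g)=g(x)$. Then $\hat H(\hat k-k,g)=(G-\hat G)(k,g)$, so
$$\|\hat k-k\|_h=o_p(h^{-1/2}). \tag{14}$$
We have $\hat f(x)=n^{-1}\sum_i\hat k(X_i)^TV_i^{-1}Y_i$. By (14) and Lemma 2, its conditional variance is
$$\hat U(\hat k,\hat k)/n=\sigma_n^2(x)+o_p[(nh)^{-1}].$$

*Conditional mean.* For a linear functional $\Psi$ on $\mathcal S$, let $\|\Psi\|_*=\sup\{\Psi(g):H(g,g)\le1\}$. If $u\in\mathcal S$ solves $\hat H(u,\cdot)=\Psi$, then
$$\|u\|_\infty\le Ch^{-1/2}\|\Psi\|_*. \tag{15}$$
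Suppose that the pairs $(X_i,\xi_i)$ are independent and identically distributed, with $E(|\xi_i|^2\mid X_i)\le b^2$. Let $\Psi(g)$ be $n^{-1}\sum_ig(X_i)^T\xi_i$ minus its expectation. An $H$-orthonormal basis $(g_j)$ of $\mathcal S$ satisfies $\sum_jg_j(y)^2=k_y(y)\le C/h$. Hence
$$E\|\Psi\|_*^2=\sum_jE[\Psi(g_j)^2]\le Cb^2/(nh). \tag{16}$$

The function $\bar f=E(\hat f\mid\mathcal X)$ satisfies $\hat H(\bar f-f_\lambda,g)=(\hat G-G)(f-f_\lambda,g)$. Apply (15) and (16) with $\xi_i=-V_i^{-1}b_n(X_i)$ and $b=O(h^q)$. This gives
$$\|\bar f-f_\lambda\|_\infty=O_p[h^{q-1/2}(nh)^{-1/2}]=o_p[(nh)^{-1/2}].$$
Part 1 is proved. The variance statements in parts 2 and 3 follow from Lemma 4.

*The shrinkage term at a regular point.* Suppose that $s\in\mathcal S$ and $\|s^{(q)}-f^{(q)}\|_\infty\to0$. Given $\varepsilon>0$, choose $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_\infty\le\|f^{(q)}\|_\infty$ and $|\psi-f^{(q)}|\le\varepsilon$ off $F_\varepsilon$. Integration by parts gives, with constants that may depend on $f$,
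$$h^q\Big|\int s^{(q)}k^{(q)}\Big|\le h^q\|\psi^{(q)}\|_\infty\|k\|_1+[\varepsilon+o(1)]\,|k|_h+C|k|_{h,F_\varepsilon}.$$
By (9) and (10), the last term of (13) is therefore $o(\alpha h^{-q})$.

The choice $s=Qf$ qualifies, by (7) and approximation of $f$ in $C^q$ by smooth functions. In part 3 the other two terms of (13) are $O(\delta^q)=o(h^q)$. This completes part 3.

*The approximation term in part 2.* We use the approximant of Barrow and Smith (1978). The function $y^{p+1}-\delta^{p+1}\mathsf B_{p+1}(y/\delta)$ belongs to $\mathcal S$. By Taylor's theorem, on each $I^+$ the function $f+b_a$ is within $o(\delta^{p+1})$ of an element of $\mathcal S$, uniformly in $I$. So $s=Q(f+b_a)$ satisfies $\|s-f-b_a\|_\infty=o(\delta^{p+1})$.

Also $\|(Qb_a)^{(q)}\|_\infty=O(\delta^{p+1-q})\to0$, so the shrinkage estimate applies to this $s$. By (13), it remains to show that $G(k,u_n)\to0$, where $u_n=b_a/\delta^{p+1}$.

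The functions $u_n$ are uniformly bounded. Since $\mathsf B_{p+1}$ has mean zero, their integrals against any fixed $L^1$ function tend to zero. By A4, the set $\{\zeta(y,\cdot):y\notin F_\varepsilon\}$ is compact in $L^1$, so this convergence is uniform over it. Hence
$$|G^1(k,u_n)|\le o(1)\|k\|_1+C|k|_{h,F_\varepsilon}.$$

Each summand of $G^0(k,u_n)$ has the form $\int\psi_d(y)k(y)\mathsf B_{p+1}((y+d)/\delta)\,dy$. Here $\psi_d$ is a constant multiple of $a_d(y)f^{(p+1)}(y+d)$, with $f^{(p+1)}$ extended continuously. It is bounded, and continuous off $F$. Expand $k=\sum_jb_jN_j$, so that $\delta\sum_j|b_j|\le C$.

If the support of $N_j$ misses $F_\varepsilon$, then $N_j$ is a scaled cardinal B-spline. Its translates by multiples of $\delta$ sum to one, so
$$\int N_j(y)\mathsf B_{p+1}((y+d)/\delta)\,dy=0\qquad\text{for every }d.$$
By the uniform continuity of $\psi_d$ off $F_\varepsilon$, these B-splines contribute $o(1)$ in total. The others contribute at most $C|k|_{h,F_{2\varepsilon}}$. Now (10) gives $G(k,u_n)\to0$. ∎

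### A.5 Proof of Corollary 1

Put $Z_i=n^{-1}\hat k(X_i)^TV_i^{-1}e_i$, so that $\hat f(x)-\bar f(x)=\sum_iZ_i$. Since $\|\hat k\|_\infty=O_p(1/h)$,
$$\sum_iE(|Z_i|^{2+\eta}\mid\mathcal X)\le Cn^{-1-\eta}\|\hat k\|_\infty^\eta\,\hat U(\hat k,\hat k)=O_p[(nh)^{-1-\eta}]=o_p[\sigma_n^{2+\eta}(x)].$$
Lyapunov's theorem, applied given $\mathcal X$, and part 1 of Theorem 1 yield the normal limit.

The von Bahr–Esseen inequality states that $E|\sum_i\xi_i|^r\le2\sum_iE|\xi_i|^r$ for independent centered variables and $1\le r\le2$. Applied conditionally to the centered $Z_i^2$ with $r=1+\eta/2$, it gives $\sum_iZ_i^2/\sigma_n^2(x)\to1$ in probability.

Now let $nh^2\to\infty$. By (15) and (16),
$$\|\hat f-f\|_\infty=O_p(n^{-1/2}h^{-1}+h^q)=o_p(1).$$
Replacing $e_i$ by $Y_i-\hat f(X_i)$ turns $(\sum_iZ_i^2)^{1/2}$ into $\hat\sigma(x)$. The change is at most
$$C\|\hat f-f\|_\infty[\hat U(\hat k,\hat k)/n]^{1/2}=o_p[\sigma_n(x)].$$

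Mark with a tilde the quantities computed from $V(\cdot;\hat\vartheta)$. On the unit ball of $\|\cdot\|_h$ we have $\tilde H-\hat H=O_p(n^{-1/2})$. Moreover,
$$\tilde H(\tilde f-\hat f,g)=\frac1n\sum_ig(X_i)^T(\tilde V_i^{-1}-V_i^{-1})[e_i+(f-\hat f)(X_i)].$$
Expand $\tilde V_i^{-1}-V_i^{-1}$ as a term linear in $\hat\vartheta-\vartheta_0$ plus a remainder that is uniformly $o_p(n^{-1/2})$. By (16), the linear term paired with $e_i$ has dual norm $O_p[n^{-1/2}(nh)^{-1/2}]$. By the Cauchy–Schwarz inequality, the other terms have dual norm $o_p(n^{-1/2})$. As in (15), $\|\tilde f-\hat f\|_\infty=o_p[(nh)^{-1/2}]$, so the normal limit is unchanged.

Finally, $\|\tilde k-\hat k\|_\infty=O_p(n^{-1/2}h^{-1})$. The weights $\tilde V_i^{-1}\tilde k(X_i)$ and $V_i^{-1}\hat k(X_i)$ therefore differ by $o_p(1)$, uniformly in $i$. This changes $\hat\sigma(x)$ by $o_p(n^{-1/2})$. The change of residuals is handled as before. ∎

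### A.6 Proof of Theorem 2

Take the tuning of part 1. Then $K_q\to\infty$, A3 holds, and $h^{2q}=\alpha=1/(nM^2)$ for large $n$. Define $k^*\in\mathcal W^q$ by $\hat H(k^*,g)=g(x)$ for all $g\in\mathcal W^q$. Lemma 4, (14) and (6), applied to both $\mathcal S$ and $\mathcal W^q$, give
$$\hat k(x)/n=\mathcal R_n[1+o_p(1)],\qquad k^*(x)/n=\mathcal R_n[1+o_p(1)]. \tag{17}$$

*Upper bound.* The difference $\hat k-k^*$ is $\hat H$-orthogonal to $\mathcal S$. Its squared $\hat H$-norm is therefore $k^*(x)-\hat k(x)=o_p(1/h)$. The conditional bias of $\hat f(x)$ equals
$$\hat G(f,\hat k)-f(x)=\hat H(f-Qf,\hat k-k^*)-\alpha\int f^{(q)}\hat k^{(q)}.$$
By (7), $\|f-Qf\|_h\le CMh^q$ on the Sobolev ball. The first term is thus $o_p(h^{q-1/2})=o_p[(nh)^{-1/2}]$, uniformly in $f$. The square of the second term is at most $\alpha^2M^2\|\hat k^{(q)}\|_2^2=\alpha\|\hat k^{(q)}\|_2^2/n$.

Since $V=\Sigma$, the conditional variance is $\hat G(\hat k,\hat k)/n$. Adding the two contributions gives
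$$\mathcal R[\hat f(x)]\le\hat k(x)/n+o_p[(nh)^{-1}].$$

*Lower bounds.* Put $S_1=\hat G(k^*,k^*)$ and $S_2=\alpha\|(k^*)^{(q)}\|_2^2$, so that $S_1+S_2=k^*(x)$. Both are positive with probability tending to one. Indeed, $S_1\ge c/h$ by the lower bound on $\|k\|_2$ in A.4, which applies equally to $\mathcal W^q$, together with (14) and Lemma 2. If $S_2=0$, then (6) with $t=1$ would give $k^*(x)\le Ch^{-1/2}$, contrary to (17).

The functions $f=bk^*$ with $b^2\le1/(nS_2)$ lie in the Sobolev ball. Consider $T=T_0+\sum_il_i^TY_i$, and put $u=\sum_il_i^Tk^*(X_i)$. By the Cauchy–Schwarz inequality, the conditional variance of $T$ is at least $u^2/(nS_1)$. Averaging the risk over the two extreme values of $b$ gives
$$\mathcal R(T)\ge\frac{[u-k^*(x)]^2}{nS_2}+\frac{u^2}{nS_1}\ge\frac{k^*(x)^2}{n(S_1+S_2)}=\frac{k^*(x)}n.$$
With (17) and the upper bound, this proves parts 1 and 2.

For normal errors, this subfamily has a sufficient statistic with law $N(b,1/(nS_1))$. For one observation from $N(b,\sigma^2)$ with $|b|\le b_0$, the minimax quadratic risk is at least $0.8\,b_0^2\sigma^2/(b_0^2+\sigma^2)$ (Donoho, Liu and MacGibbon 1990). Here that bound equals $0.8/[nk^*(x)]$. Since $f(x)=bk^*(x)$, every estimator satisfies $\mathcal R(T)\ge0.8\,k^*(x)/n$. Part 3 follows from (17). ∎
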